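# Deliberate Errors in Bayesian Sequential Joint Detection and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In joint detection and estimation, an estimate is commonly scored only if the accompanying decision is correct. A procedure can therefore escape a hard estimation task by accepting a hypothesis that it knows to be false. We ask when the procedure of minimum expected run-length does so. For exponential families with separated hypotheses, the answer is a sharp threshold. Let the error probabilities be constrained by $\alpha$ and the mean square errors by $\beta\to0$, with $\beta\log(1/\alpha)\to0$. If $\sqrt\beta\log(1/\alpha)$ has a limit below a critical constant, almost all wrong decisions of every optimal procedure favor a hypothesis whose posterior probability tends to zero. Above the constant, almost all favor a hypothesis whose posterior probability tends to one. There is one constant for each hypothesis, and it is expressed through a stopping problem for a Wiener process with Gamma distributed drift. At the same threshold, the optimal weight of the detection error changes from polynomial to stretched-exponential growth. The results are illustrated with a shift-in-mean and a shift-in-variance test.

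**Subject Classifications:** 62L10; 62L12; 62L15; 60F10.

## 1. Introduction

A receiver often has to decide whether a signal is present and also report its strength. The joint treatment of the two tasks goes back to Middleton and Esposito (1968). Moustakides et al. (2012) showed, for a fixed sample size, how detection power can be exchanged for estimation accuracy.

Reinhard et al. (2018) solved a sequential version, in which the expected run-length is minimized under constraints on the error probabilities and the mean square errors (MSEs). Their shift-in-variance example has a surprising feature: for very large sample variances, where the alternative is practically certain, the optimal scheme accepts the null hypothesis. The authors attribute this to the cost of waiting for an accurate estimate and to the truncation of the scheme. The region disappears from their plots when an MSE constraint is relaxed. Reinhard and Zoubir (2026) display a similar region for a fixed sample size.

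In pure testing of one-sided hypotheses, Bayes sequential tests are monotone, so such regions do not occur (Brown et al., 1979; Ekström and Wang, 2022). Spending error probability to save time is known from variable-length coding (Polyanskiy et al., 2011). For the joint problem, Reinhard et al. (2021) proposed asymptotically optimal rules in the sense of Bickel and Yahav (1968). That theory compares costs to first order. To our knowledge, nothing has been proved about how the errors of the strictly optimal scheme arise.

This work determines whether these errors are made on purpose or by accident. An MSE level $\beta$ requires of the order of $1/\beta$ samples, which suggests that accidental errors have probability $\exp(-c/\beta)$. We show that the correct order is $\exp(-\lambda^\star/\sqrt\beta)$ and identify $\lambda^\star$. If the tolerated error probability is larger on this scale, the optimal scheme spends almost all of it on purpose. If it is smaller, almost all errors are accidental. The result holds with or without truncation and covers the model of the shift-in-variance example.

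After the problem statement, we pass to an optimal stopping problem and locate its stopping region in the rare states that cause accidental errors. The threshold is derived in Section 5. A discussion and two examples follow, and the longer proofs are collected in the appendices.

## 2. Problem Statement

Hypothesis $\mathrm H_i$, $i=0,1$, has prior probability $p_i>0$. Under $\mathrm H_i$, the parameter $\Theta$ has density $f_i$ on $\Lambda_i$. The samples $X_1,X_2,\dots$ are independent and identically distributed given $\Theta$. In words, the question is: *when the optimal scheme decides wrongly, does it know that it is wrong?*

### 2.1. Assumptions and Notation

1. The samples follow a regular natural exponential family, parametrized by its mean $\theta$ in the open interval $\mathcal X$. The standard deviation is $\sigma(\theta)$.
2. The sets $\Lambda_0,\Lambda_1\subset\mathcal X$ are non-degenerate closed intervals of $\mathbb R$ with $\xi_0:=\max\Lambda_0<\xi_1:=\min\Lambda_1$. On both, $\sigma$ is Lipschitz and bounded away from zero.
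3. The density $f_i$ is continuous and positive inside $\Lambda_i$. At each finite endpoint $\xi$, it is asymptotic to a positive multiple of $|\theta-\xi|^{a_\xi-1}$ with $a_\xi\ge1$. At an infinite end, $(\log f_i)'$ exists and has a finite non-zero limit.
4. The error levels $\kappa_0,\kappa_1>0$, the MSE levels $\kappa_2,\kappa_3$ and the horizon $N\in[M^2,\infty]$ depend on a parameter $M\to\infty$. With fixed $b_i>0$,
$$\kappa_{2+i}=\frac{b_i}M,\qquad \kappa_i\to\bar\kappa_i\in[0,1),\qquad \frac{\log(1/\kappa_i)}M\to0,\qquad \frac{\log(1/\kappa_i)}{\sqrt M}\to\lambda_i\in[0,\infty].$$

We write $P_i,\mathbf E_i$ for conditioning on $\mathrm H_i$ and $P^\theta,\mathbf E^\theta$ for sampling with parameter $\theta$. Positive constants independent of $M$ are denoted by $c,c'$.

The *state* $(n,x)$ consists of the number of samples and their mean $\bar X_n=x$, with $\bar X_0:=\xi_0$. States may depend on $M$. In a given state, $q_i$ is the posterior probability of $\mathrm H_i$, and $m_i,V_i$ are the posterior mean and variance of $\Theta$ under $\mathrm H_i$. A time index is added where needed.

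The log-likelihood $l$ and the Kullback–Leibler divergence $K$ satisfy
$$l'(\theta)=\frac{n(x-\theta)}{\sigma^2(\theta)},\qquad K(x,\theta)=\int_\theta^x\frac{x-u}{\sigma^2(u)}\,du. \tag{2.1}$$
Let $x^\star\in(\xi_0,\xi_1)$ solve $K(x^\star,\xi_0)=K(x^\star,\xi_1)=:K^\star$. A *$k$-test* takes $k$ new samples and selects $\mathrm H_0$ if and only if their mean is at most $x^\star$. By Chernoff's bound, it errs with probability at most $e^{-kK^\star}$ for every $\theta\in\Lambda_0\cup\Lambda_1$.

Two elementary bounds are used repeatedly. If $x\notin\Lambda_i$ and $\xi$ is the point of $\Lambda_i$ nearest to $x$, then
$$l(\xi)-c\log(2+n+n|x|)\le\log\int e^{l}f_i\,d\theta\le l(\xi). \tag{2.2}$$
For the left inequality, integrate over an interval of length $c'/(2+n+n|x|)$ at $\xi$. Next, for every fixed $x^+\in(x^\star,\xi_1)$,
$$\log(q_0/q_1)\le c'-c\,n(x-\xi_0)\qquad\text{if }x\ge x^+. \tag{2.3}$$
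Indeed, for $\theta$ near $\xi_1$, the function $K(x,\xi_0)-K(x,\theta)$ is affine in $x$, and both its slope and its value at $x^+$ are bounded below by a positive constant.

### 2.2. Formal Problem Definition

A policy consists of a stopping time $\tau\le N$, a decision $\delta\in\{0,1\}$ and an estimate $\hat\theta$. Randomization is allowed. The following is Problem 2 of Reinhard et al. (2018).

**Problem 1.** *Minimize $\mathbf E[\tau]$ subject to*
$$\alpha^i:=P_i(\delta\ne i)\le\kappa_i,\qquad \beta^i:=\mathbf E_i\big[\mathbf 1_{\{\delta=i\}}(\hat\theta-\Theta)^2\big]\le\kappa_{2+i},\qquad i=0,1.$$

### 2.3. Deliberate and Accidental Errors

A wrong decision is called *deliberate* if the accepted hypothesis has posterior probability at most $M^{-1/2}$ at the time of stopping. Otherwise it is called *accidental*. We decompose $\alpha^i=\alpha^i_{\rm del}+\alpha^i_{\rm acc}$ accordingly. Theorem 5.1 shows that any fixed cut-off in $(0,1)$ leads to the same threshold.

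## 3. Reduction to an Optimal Stopping Problem

Let $Q_i$ be the left-continuous quantile function of $\sigma(\Theta)$ under $\mathrm H_i$, with $Q_i(1)=\sup_{\Lambda_i}\sigma$. Put
$$S_i(u)=\int_0^{1-u}Q_i(v)\,dv,\qquad \omega_i=\frac{S_i(\bar\kappa_i)}{b_i}.$$
Let $\mathsf T(\kappa)$ be the value of Problem 1. The next lemma is preparatory and combines convex duality with first-order arguments of Bickel–Yahav type.

**Lemma 3.1.** *For large $M$, Problem 1 has a solution, and there are coefficients $C_0,\dots,C_3>0$ such that every policy satisfies*
$$\mathbf E[\tau]\ge\mathsf T(\kappa)+\sum_{i=0}^1p_i\big[C_i(\kappa_i-\alpha^i)+C_{2+i}(\kappa_{2+i}-\beta^i)\big]. \tag{3.1}$$
*For any such coefficients,*
$$\frac{C_{2+i}}{M^2}\to\omega_i^2,\qquad \liminf\frac{C_i}M\ge2\omega_iQ_i(1-\bar\kappa_i),\qquad \log C_i=o(M). \tag{3.2}$$

The proof is in Appendix A.

By (3.1), every optimal policy meets all four constraints with equality and minimizes $\mathbf E[\tau]+\sum_ip_i(C_i\alpha^i+C_{2+i}\beta^i)$. This is an optimal stopping problem in which a sample costs one unit and accepting $\mathrm H_i$ costs
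$$D_i=C_{1-i}\,q_{1-i}+C_{2+i}\,q_iV_i .$$
In each state, the actions are to accept $\mathrm H_0$, to accept $\mathrm H_1$ or, if $n<N$, to continue. An action is *optimal* if it attains the minimal expected remaining cost. By the principle of optimality, an optimal policy almost surely takes only optimal actions (Peskir and Shiryaev, 2006, Chapter I).

## 4. Properties of the Cost Function

We study the acceptance of $\mathrm H_0$. The statements for $\mathrm H_1$ follow by reflecting the samples.

The mechanism is as follows. If the sample mean lies outside $\Lambda_0$, the posterior under $\mathrm H_0$ piles up at an endpoint and has variance of order $n^{-2}$. The estimation cost is then of order $M^2/n^2$, and halving it takes about $n^2$ further samples. One therefore expects the scheme to stop when $n$ is of order $\sqrt M$. This section makes that precise.

Fix a finite endpoint $\xi$ of $\Lambda_0$. Let $\nu=1$ for the upper and $\nu=-1$ for the lower endpoint, and put
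$$Z=n\nu(x-\xi),\qquad U=\sqrt M\,|\Theta-\xi|,\qquad \sigma_\xi=\sigma(\xi).$$
Gamma limits of posteriors at a boundary are known in greater generality (Bochkina and Green, 2014). We need the following version.

**Lemma 4.1.** *Let $Z/\sqrt M\to z\in(0,\infty)$ and $n/M\to t\in[0,\infty)$. Under $\mathrm H_0$, the posterior law of $U$ converges, with all moments, to*
$$G_{z,t}(du)\propto u^{a_\xi-1}\exp\{-(zu+tu^2/2)/\sigma_\xi^2\}\,du,\qquad u>0.$$
*For each $h>0$, the posterior expectation of $(1+\Theta^2)\mathbf 1_{\{|\Theta-\xi|>h\}}$ is $O(e^{-c\sqrt M})$, and conditioning on $|\Theta-\xi|\le h$ does not change the limit.*

*Proof.* By (2.1),
$$l(\theta)-l(\xi)=-\int_0^{|\theta-\xi|}\frac{Z+nv}{\sigma^2(\xi-\nu v)}\,dv. \tag{4.1}$$
On $|\theta-\xi|\le h$, the rescaled unnormalized density converges pointwise and is dominated by $c'u^{a_\xi-1}e^{-cu}$. Elsewhere, (4.1) is at most $-c\sqrt M$, and the prior has all moments. ∎

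In the absence of such a pile-up, the posterior is still too wide after $O(\sqrt M)$ samples.

**Lemma 4.2.** *If $n(1+|x|)=O(\sqrt M)$ and $n\operatorname{dist}(x,\Lambda_0)=o(\sqrt M)$, then $\sigma(m_0)=O(\sqrt M)$ and $MV_0/\sigma(m_0)\to\infty$.*

The proof is in Appendix B.

For a law $\mu$ of $\Theta$ on $\Lambda_0$, the largest saving that further sampling can achieve in pure estimation is
$$W(\mu)=\sup_T\mathbf E\big[C_2(\hat\Theta_T-\hat\Theta_0)^2-T\big],$$
where $\hat\Theta_k$ is the posterior mean after $k$ further samples. For the continuous counterpart, let $Y_t=Ut+B_t$, where $B$ is a standard Wiener process independent of $U\sim G$. With $\hat U_t=\mathbf E[U\mid Y_s,\,s\le t]$, put
$$w(G)=\sup_T\mathbf E\big[\omega_0^2(\hat U_T-\hat U_0)^2-\sigma_\xi^2T\big].$$
The suprema are over integrable stopping times of the respective observations.

**Lemma 4.3.** *If the law of $U$ under $\mu_M$ converges to $G$ with all moments, then $W(\mu_M)/M\to w(G)$. Up to any fixed error, this limit is achieved by stopping times bounded by a multiple of $M$. Moreover, $w$ is continuous under convergence with all moments.*

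The proof is in Appendix C.

The constant in the threshold is an index of the type introduced by Gittins (1979). For $U$ Gamma distributed with shape $a$ and unit scale, define
$$g_a=\sup_{0<\mathbf E[T]<\infty}\frac{\mathbf E[(\hat U_T-\hat U_0)^2]}{\mathbf E[T]},\qquad\text{and set}\qquad z_\xi=g_{a_\xi}^{1/4}\,\omega_0^{1/2}\,\sigma_\xi^{3/2}. \tag{4.2}$$

**Lemma 4.4.** *For $a\ge1$, it holds that $a^2\le g_a\le5a^2$. If $0<z<z_\xi$, then $w(G_{z,0})>0$. If $z>z_\xi$, then*
$$w(G_{z',t})=0\qquad\text{and}\qquad\omega_0\operatorname{Var}(G_{z',t})<\sigma_\xi$$
*for all $z'$ near $z$ and all small $t\ge0$.*

The proof is in Appendix D.

For $x\notin\Lambda_0$, let $\xi(x)$ be the nearest endpoint of $\Lambda_0$, and write
$$d(x)=|x-\xi(x)|,\qquad z(x)=z_{\xi(x)},\qquad \Delta(x)=K(x,\xi_1)-K(x,\xi(x)).$$
On $\mathcal R=\{x\in\mathcal X\setminus\Lambda_0:x<x^\star\}$, we have $\Delta>0$. The next two theorems locate the exact stopping region from both sides.

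**Theorem 4.1.** *Consider states with $n(1+|x|)=O(\sqrt M)$ and $q_0\ge1/(2\sqrt M)$ in which accepting $\mathrm H_0$ is optimal. Then $x\notin\Lambda_0$ for large $M$, and*
$$n\,d(x)\ge(z(x)-o(1))\sqrt M .$$

**Theorem 4.2.** *Let $\bar\kappa_0=0$, and consider states with $n/\sqrt M\to t\in(0,\infty)$ and $x\to y\in\mathcal R$. For large $M$:*

*(a) Accepting $\mathrm H_1$ is not optimal.*

*(b) If $t\,d(y)>z(y)$ and $t\Delta(y)>\limsup M^{-1/2}\log C_1$, accepting $\mathrm H_0$ is the only optimal action.*

The proofs are in Appendices E and F. Part (b) needs more than the diffusion limit, which only shows that continuing saves $o(M)$. A delay of $o(M)$ samples could still change the error exponent.

## 5. The Critical Error Level

For $\gamma\ge0$, define
$$I_1(\gamma)=\inf_{x\in\mathcal R}K(x,\xi_1)\max\left\{\frac{z(x)}{d(x)},\frac{\gamma}{\Delta(x)}\right\},\qquad \lambda_1^\star=I_1(0), \tag{5.1}$$
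and set $I_1(\infty)=\infty$. Define $I_0$ and $\lambda_0^\star$ by exchanging the hypotheses. Convexity of $K$ in $x$ gives $0<\lambda_i^\star<\infty$. If $\xi_0$ is the only finite endpoint of $\Lambda_0$, then
$$\lambda_1^\star=\frac{z_{\xi_0}K^\star}{x^\star-\xi_0}.$$

Throughout this section, an optimal policy is fixed for every $M$.

**Lemma 5.1.** *For $\gamma\in[0,\infty)$,*
$$P_1\Big(\delta=0,\ \log\frac{q_{0,\tau}}{q_{1,\tau}}\ge\gamma\sqrt M-\tfrac12\log M\Big)\le e^{-(I_1(\gamma)-o(1))\sqrt M}.$$

*Proof.* Take any sequence of states in which accepting $\mathrm H_0$ is optimal and the log-odds satisfy the stated bound. Then $q_0\ge1/(2\sqrt M)$. Fix $x^+\in(x^\star,\xi_1)$. If $x\ge x^+$ along a subsequence, (2.3) gives $n(1+|x|)=O(\log M)$, contradicting Theorem 4.1. Since $x^+$ is arbitrary, $\limsup x\le x^\star$.

We claim that $\liminf nK(x,\xi_1)/\sqrt M\ge I_1(\gamma)$. We may assume $nK(x,\xi_1)=O(\sqrt M)$, so that $n(1+|x|)=O(\sqrt M)$ by convexity. Theorem 4.1 gives $n\,d(x)\ge(z(x)-o(1))\sqrt M$. If $\gamma>0$, then (2.2) also gives $n\Delta(x)\ge(\gamma-o(1))\sqrt M$. The claim follows from (5.1) and continuity in $x$.

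Now let $0<\varepsilon<I_1(\gamma)$ and $v=(I_1(\gamma)-\varepsilon)\sqrt M$. For large $M$, the event in question almost surely implies $\bar X_\tau<x^+$ and $\tau K(\bar X_\tau,\xi_1)\ge v$. By Chernoff's bound, its probability is at most
$$\sum_{n\ge1}\exp\big(-\max\{v,\,nK(x^+,\xi_1)\}\big)=O(ve^{-v}).\qquad∎$$

**Lemma 5.2.** *Let $\lambda_0>0$. Along any subsequence with $M^{-1/2}\log C_1\to\gamma<\infty$,*
$$\alpha^1_{\rm acc}\ge e^{-(I_1(\gamma)+o(1))\sqrt M}.$$

*Proof.* Fix $y\in\mathcal R$ and $t>\max\{z(y)/d(y),\gamma/\Delta(y)\}$. Choose $t_0\in(0,t)$ with $t_0K(y,\xi(y))<\lambda_0$, and put $n_0=\lceil t_0\sqrt M\rceil$ and $n_1=\lceil t\sqrt M\rceil$. We run the policy under $P^y$. By (2.2), the densities of $P_0$ and $P_1$ with respect to $P^y$ on the first $n$ samples are, $P^y$-almost surely,
$$e^{-n(K(y,\xi(y))+o(1))}\qquad\text{and}\qquad e^{-n(K(y,\xi_1)+o(1))}. \tag{5.2}$$

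First, $P^y(\tau\le n_0,\,\delta=1)\to0$. Otherwise (5.2) would give $\kappa_0\ge\exp\{-(t_0K(y,\xi(y))+o(1))\sqrt M\}$ along a subsequence, contrary to the choice of $t_0$.

With $P^y$-probability tending to one, $|\bar X_n-y|\le M^{-1/8}$ for all $n\in[n_0,n_1]$. On this event, Theorem 4.2(a) excludes the acceptance of $\mathrm H_1$ during $[n_0,n_1]$; uniformity in $n$ follows by taking subsequences. Theorem 4.2(b) forces the acceptance of $\mathrm H_0$ at time $n_1$ if the policy is still running. Hence $P^y(\tau\le n_1,\,\delta=0)\to1$.

By (5.2), $\inf_nq_{0,n}>0$ holds $P^y$-almost surely, so $q_{0,\tau}>M^{-1/2}$ with probability tending to one. Changing the measure to $P_1$ at time $n_1$ yields
$$\alpha^1_{\rm acc}\ge e^{-(tK(y,\xi_1)+o(1))\sqrt M}.$$
It remains to optimize over $t$ and $y$. ∎

**Lemma 5.3.** $P_1(\delta=0,\ C_1q_{1,\tau}>M^5)=O(e^{-cM})=o(\kappa_1)$.

*Proof.* Let $\zeta_n$ be the posterior expectation of $\Theta^2$. For small $c$, $\cosh(c\sqrt{\zeta_n})$ is an $L^1$-bounded submartingale. By Doob's inequality, Chernoff's bound and (2.3), the following hold outside an event of $P_1$-probability $O(e^{-cM})$: $\zeta_n\le M^2$ for all $n$, and $q_{0,n}\le e^{-c'M}$ for all $n>M$. Assume this and let $\delta=0$.

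If $\tau>M$, then $C_1q_1\le D_0\le D_1\le C_0q_0+C_3\zeta_\tau=O(M^4)$.

If $\tau\le M$, the policy could instead follow an $\lceil M\rceil$-test and report the mean of the new samples. By (3.2) and $\sigma^2(\theta)\le c(1+\theta^2)$, this costs $O(M(1+\zeta_\tau))$. Hence $C_1q_1\le D_0=O(M^3)$. ∎

These three bounds give the main result.

**Theorem 5.1.** *Under Assumptions 1–4, let $i\in\{0,1\}$ and $j=1-i$. Every optimal policy satisfies $\alpha^i=\kappa_i$ for large $M$, and the following hold.*

*(a) If $\lambda_i<\lambda_i^\star$, almost all errors are deliberate:*
$$\alpha^i_{\rm del}/\alpha^i\to1.$$
*Moreover, $C_i=O(M^5)$. If in addition $\lambda_j>0$, then $\alpha^i_{\rm acc}=e^{-(\lambda_i^\star+o(1))\sqrt M}$.*

*(b) If $\lambda_i>\lambda_i^\star$ and $\lambda_j>0$, almost all errors are accidental. More precisely, for some $c>0$,*
$$P_i\big(q_{j,\tau}\ge1-e^{-c\sqrt M}\ \big|\ \delta=j\big)\to1.$$
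*Every limit point $\gamma$ of $M^{-1/2}\log C_i$ lies in $(0,\infty]$ and solves $I_i(\gamma)=\lambda_i$.*

*Proof.* Let $i=1$. The equality $\alpha^1=\kappa_1$ was noted after Lemma 3.1.

(a) Lemma 5.1 with $\gamma=0$ gives $\alpha^1_{\rm acc}\le e^{-(\lambda_1^\star-o(1))\sqrt M}=o(\kappa_1)$. A deliberate error has $q_{1,\tau}\ge1/2$, so Lemma 5.3 forces $C_1\le2M^5$ for large $M$. If $\lambda_0>0$, Lemma 5.2 with $\gamma=0$ gives the matching lower bound.

(b) Pass to a subsequence with $M^{-1/2}\log C_1\to\gamma\in[0,\infty]$. If $\gamma<\infty$, Lemma 5.2 and $\alpha^1_{\rm acc}\le\kappa_1$ give $\lambda_1\le I_1(\gamma)$. In particular, $\gamma>0$ for every such subsequence. By Lemma 5.3, all but a vanishing fraction of the errors satisfy $q_{1,\tau}\le M^5/C_1$, which proves the displayed statement.

Lemma 5.1 then gives $\lambda_1\ge I_1(\gamma')$ for all $\gamma'<\gamma$. For finite $\gamma$, we have $I_1(\gamma')\ge(\gamma'/\gamma)I_1(\gamma)$, and hence $\lambda_1=I_1(\gamma)$. For $\gamma=\infty$, the bound $I_1(\gamma')\ge\gamma'$ gives $\lambda_1=\infty$. ∎

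**Remark 5.1.** In part (b), the condition $\lambda_j>0$ is automatic when $\log\kappa_0$ and $\log\kappa_1$ are of the same order. This includes the case $\kappa_0=\kappa_1$ stated in the abstract.

## 6. Discussion

Since $N=\infty$ is allowed, deliberate errors are not an effect of truncation. Fixed error levels have $\lambda_i=0$ and always fall under Theorem 5.1(a). As the MSE constraints are tightened, the detection constraints therefore never become slack.

The threshold under $\mathrm H_i$ depends on the MSE level under the *other* hypothesis, through $\omega_j$. It does not depend on $b_i$, $p_i$ or $N$. An accidental error requires the scheme to be satisfied with its estimate under the false hypothesis.

The transition cannot be seen through first-order optimality. If $\bar\kappa_0=\bar\kappa_1=0$, the limit (A.1) of the normalized run-length is the same on both sides of the threshold.

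One might try to remove deliberate errors by constraining the conditional MSE $\beta^i/(1-\alpha^i)$, the measure used by Moustakides et al. (2012). This does not help. Let its level be $\kappa_i'=\kappa_{2+i}/(1-\kappa_i)$. By (3.1), every policy that is feasible for the modified problem satisfies
$$\mathbf E[\tau]\ge\mathsf T(\kappa)+\sum_ip_i(C_i-\kappa_i'C_{2+i})(\kappa_i-\alpha^i).$$
Since $\kappa_i'C_{2+i}/M\to\omega_iS_i(\bar\kappa_i)/(1-\bar\kappa_i)\le\omega_iQ_i(1-\bar\kappa_i)$, the factors $C_i-\kappa_i'C_{2+i}$ are eventually positive by (3.2). The two problems thus have the same optimal policies for large $M$.

Theorem 5.1 leaves out the critical case $\lambda_i=\lambda_i^\star$, the case $\lambda_i>\lambda_i^\star$ with $\lambda_j=0$, and parameter sets that touch. We have no closed form for $g_a$. It depends on $a$ alone, and Lemma 4.4 determines the threshold within a factor of $5^{1/4}<1.5$.

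## 7. Examples

The constants in this section are computed for $\bar\kappa_0=\bar\kappa_1=0$.

### 7.1. Shift-in-Mean Test

Let the samples be Gaussian with mean $\Theta$ and known variance $\sigma^2$. Take $\Lambda_0=(-\infty,-h]$ and $\Lambda_1=[h,\infty)$, and let $|\Theta|-h$ be Gamma distributed with shape $a\ge1$. This is the first example of Reinhard et al. (2018) with a gap inserted. Here $x^\star=0$, $K^\star=h^2/(2\sigma^2)$ and $\omega_j=\sigma/b_j$, so that
$$\lambda_i^\star=\frac{h\,g_a^{1/4}}{2\sqrt{b_j}}.$$
The threshold does not depend on the noise variance. For $\gamma>0$, the infimum in (5.1) is attained where the two terms agree, which gives $I_i(\gamma)=(\gamma+2\lambda_i^\star)^2/(\gamma+4\lambda_i^\star)$. In the setting of Theorem 5.1(b),
$$\frac{\log C_i}{\sqrt M}\to\frac12\Big(\lambda_i-4\lambda_i^\star+\sqrt{\lambda_i^2+8\lambda_i\lambda_i^\star}\Big).$$

### 7.2. Shift-in-Variance Test

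In the second example of Reinhard et al. (2018), the samples are centered Gaussian with variance $\Theta$. Under $\mathrm H_0$, $\Theta$ is uniform on $[0.1,1]$. Under $\mathrm H_1$, $\Theta-1.3$ is Gamma distributed with shape $1.7$ and scale $0.5$. The squared samples satisfy Assumptions 1–3 with
$$\sigma(\theta)=\sqrt2\,\theta,\qquad K(x,\theta)=\tfrac12\big(x/\theta-1-\log(x/\theta)\big).$$
One finds $x^\star\approx1.1369$ and $K^\star\approx0.004298$. For an endpoint $\xi$ of $\Lambda_j$,
$$z_\xi=2g_{a_\xi}^{1/4}\xi^{3/2}\big(\mathbf E_j[\Theta]/b_j\big)^{1/2}.$$
The endpoint $0.1$ does not contribute to $\lambda_1^\star$, because $0.1^{3/2}K(0.1,1.3)/0.1>0.25$, whereas $K^\star/(x^\star-1)\approx0.0314$. The critical levels are therefore
$$\log\frac1{\kappa_1}\approx\frac{0.0466\,g_1^{1/4}}{\sqrt{\kappa_2}},\qquad \log\frac1{\kappa_0}\approx\frac{0.115\,g_{1.7}^{1/4}}{\sqrt{\kappa_3}}.$$
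These are asymptotic statements, and they concern much smaller MSE levels than those of the original numerical design. If its error levels $\kappa_0=\kappa_1=0.05$ are kept and both MSE levels are scaled to zero, almost all false alarms and almost all missed detections become deliberate.

## 8. Conclusions

The wrong decisions of optimal sequential joint detection and estimation change character at an error level $\exp(-\lambda^\star/\sqrt\beta)$. Above this level they are almost all deliberate, and below it they are almost all accidental. The square root and the constant come from the endpoints of the parameter sets, where a false hypothesis can yield an apparently accurate estimate after few samples.

## Appendix A. Proof of Lemma 3.1

We first show that
$$\frac{\mathsf T(\kappa)}M\to\sum_ip_i\frac{S_i(\bar\kappa_i)^2}{b_i}. \tag{A.1}$$

*Lower bound.* Under $\mathrm H_i$, the posterior law of $\sqrt n(\Theta-\bar X_n)$ converges almost surely to the centered Gaussian law with variance $\sigma^2$ at the true parameter. This is the Bernstein–von Mises theorem; see Bickel and Yahav (1969). Hence $\liminf nV_{i,n}\ge\sigma^2(\Theta)$. Since also $V_{i,n}>0$ for all $n$,
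$$\liminf_M\ \inf_n\big(n/M+\omega_i^2MV_{i,n}\big)\ge2\omega_i\sigma(\Theta).$$
By dominated convergence applied to the shortfall, every feasible policy satisfies
$$\mathbf E_i[\tau]/M+\omega_i^2b_i\ge2\omega_i\mathbf E_i[\sigma(\Theta)\mathbf 1_{\{\delta=i\}}]-o(1)\ge2\omega_iS_i(\kappa_i)-o(1).$$
Inserting $\omega_i$ gives the lower bound.

*Upper bound.* Fix $\varepsilon>0$. If $\bar\kappa_i>0$, choose a finite union of intervals $A_i$ with $P_i(\Theta\in A_i)<\bar\kappa_i$ and $\mathbf E_i[\sigma(\Theta);\Theta\notin A_i]\le S_i(\bar\kappa_i)+\varepsilon$. Otherwise let $A_i=\emptyset$. Let $s_i=\min\{\sigma,R\}$ on $\Lambda_i$, extended continuously by constants. Take $R$ so large that $\mathbf E_i[\sigma^2/s_i-\sigma]\le\varepsilon$.

Run a $k$-test with $k=\lceil\log(M^2/(\kappa_0\kappa_1))/K^\star\rceil=o(M)$, and suppose it selects $\mathrm H_i$. If $\bar X_k\in A_i$, accept $\mathrm H_{1-i}$ and report $\xi_{1-i}$. Otherwise take $\lceil Ms_i(\bar X_k)(S_i(\bar\kappa_i)+3\varepsilon)/b_i\rceil$ new samples, accept $\mathrm H_i$ and report their mean.

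The test fails with probability at most $\kappa_0\kappa_1/M^2$ for every $\theta$. Hence $\alpha^i\le\kappa_i$ for large $M$. Dominated convergence gives $\limsup M\beta^i<b_i$ and $\limsup\mathbf E_i[\tau]/M\le(S_i(\bar\kappa_i)+3\varepsilon)^2/b_i$. Since $\tau=O(M)$, the horizon is respected. This proves (A.1).

*Existence.* Use posterior means as estimates, and describe a policy by the conditional probabilities $\phi_{n,i}$ of $\{\tau=n,\delta=i\}$ given the data. Along a subsequence of a minimizing sequence, each $\phi_{n,i}$ converges in the weak-star topology of $L^\infty$. The run-lengths are tight, so the limits sum to one and define a policy. Each of the five performance measures is a sum of non-negative weak-star continuous terms and is thus lower semicontinuous. The limit policy is therefore optimal.

*Coefficients.* By randomization, $\mathsf T$ is convex. It is non-increasing, and it is finite near $\kappa$ by (A.1) applied to $\kappa/2$. It therefore has a subgradient $-(p_0C_0,p_1C_1,p_0C_2,p_1C_3)$ with $C\ge0$, and the subgradient inequality is equivalent to (3.1). We combine this inequality with (A.1) for three perturbations.

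Replacing $b_i$ by $b_i\pm h$ and letting $h\downarrow0$ gives $C_{2+i}/M^2\to\omega_i^2$. Replacing $\kappa_i$ by $\kappa_i+h$ gives
$$\liminf\frac{C_i}M\ge\frac{S_i(\bar\kappa_i)^2-S_i(\bar\kappa_i+h)^2}{b_ih},$$
and the right side tends to $2\omega_iQ_i(1-\bar\kappa_i)$ as $h\downarrow0$. Replacing $\kappa_i$ by $\kappa_i/2$ gives $C_i\kappa_i=O(M)$. ∎

## Appendix B. Proof of Lemma 4.2

Suppose that $\Lambda_0$ is unbounded, and let $y=\min\{x,\xi_0\}$. The likelihood is non-decreasing on $(-\infty,y]$, so $m_0\ge\mathbf E_0[\Theta\mid\Theta\le y]\ge y-c$ by the tail assumption. Thus $\sigma(m_0)=O(\sqrt M)$, which is trivial for bounded $\Lambda_0$. For $s=\sqrt{\sigma(m_0)/M}$, it follows that $s\to0$ and $s/\sigma(m_0)\to0$.

Assume that $V_0\le R^2s^2/4$ along a subsequence, for some constant $R$. By Chebyshev's inequality, $A=[m_0-Rs,m_0+Rs]\cap\Lambda_0$ has posterior mass at least $3/4$. We show that shifting $A$ by $2Rs$ in a suitable direction multiplies the posterior density by at least $1-o(1)$. The total mass would then be at least $3/2-o(1)$, a contradiction. After passing to a further subsequence, there are two cases.

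*The distance from $m_0$ to the endpoints is of larger order than $s$.* Shift towards $x$. By Assumption 3, the prior density changes by a factor $1+o(1)$, whether $m_0$ tends to an interior point, to an endpoint or to infinity. By (2.1), the log-likelihood drops by at most $O(ns^2/\sigma^2(m_0))=O(n/M)=o(1)$.

*For some endpoint, $|m_0-\xi|=O(s)$.* Then $s=O(M^{-1/2})$. Shift away from $\xi$. Since $a_\xi\ge1$, the prior density is multiplied by at least $1-o(1)$. By (4.1), the log-likelihood drops by at most $O(sZ^++ns^2)$. This is $o(1)$, because $Z^+\le n\operatorname{dist}(x,\Lambda_0)$. ∎

## Appendix C. Proof of Lemma 4.3

After $k$ new samples, put
$$t=\frac k{M\sigma_\xi^2},\qquad Y_t=\frac{\nu}{\sigma_\xi^2\sqrt M}\sum_{r=1}^k(\xi-X_r).$$
The normalized reward is $F_M=(C_2/M^2)(\hat U_t-\hat U_0)^2-\sigma_\xi^2t$, a function of $(t,Y_t)$. The likelihood ratio of $U=u$ with respect to $P^\xi$ is
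$$L_M(u;t,y)=\exp\int_0^u\frac{(y-tv)\,\sigma_\xi^2}{\sigma^2(\xi-\nu v/\sqrt M)}\,dv .$$

*Localization.* Only stopping times with non-negative expected reward matter, and on this time scale they satisfy $\mathbf E[T]\le c$. Replacing $T$ by $T\wedge A$ loses at most $c\,\mathbf E[(U-\hat U_0)^2;T>A]=O(A^{-1/2})$. Replacing it by $T\vee A^{-1}$ loses $O(A^{-1})$. We may thus restrict $T$ to $[A^{-1},A]$.

Next, multiply the reward by a continuous cut-off $\chi(Y_T)\in[0,1]$ that equals one on $[-R,R]$ and zero outside $[-2R,2R]$. The expected reward changes by at most
$$c\,\mathbf E\Big[(U-\hat U_0)^2+A;\ \sup_{t\le A}|Y_t|>R\Big].$$
Given $\Theta$, the process $Y_t-Ut$ is a martingale with variance $t\sigma^2(\Theta)/\sigma_\xi^2$. The last bound therefore tends to zero as $R\to\infty$, uniformly in $M$. The same reductions apply to the Wiener problem.

*Change of measure.* Let $G_M$ be the law of $U$. The expected reward now equals $\mathbf E^\xi[\varphi_M(T,Y_T)]$ with $\varphi_M=\chi F_M\int L_M\,dG_M$. For $(t,y)\in[A^{-1},A]\times[-2R,2R]$, the function $L_M$ converges locally uniformly to $e^{uy-tu^2/2}$. It decreases for $u>2AR$ and is thus uniformly bounded. Hence $\int L_M\,dG_M$ and $\int uL_M\,dG_M$ converge uniformly on this rectangle. It follows that $\varphi_M$ converges uniformly to the corresponding reward $\varphi$ of the Wiener problem, which is continuous with compact support.

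*Passage to the limit.* Under $P^\xi$, $Y$ is a centered random walk with variance $t$. Rounding stopping times up to a fine fixed grid changes $\mathbf E^\xi[\varphi(T,Y_T)]$ by a uniformly small amount, and the same holds for the Wiener process. On a fixed finite grid, the values converge by backward induction and the central limit theorem, since the limiting value functions are bounded and uniformly continuous.

This proves the first two claims. The first two steps, applied to the Wiener problem alone, prove the continuity of $w$. ∎

## Appendix D. Proof of Lemma 4.4

Let $v_t$ and $\mu_{3,t}$ be the posterior variance and third central moment of $U$. With the innovation process $\hat B$, the filtering equations read
$$d\hat U=v\,d\hat B,\qquad dv=-v^2\,dt+\mu_3\,d\hat B,\qquad v_0=a.$$
The numerator in (4.2) is thus $\mathbf E\int_0^Tv_t^2\,dt$. Deterministic times $T\downarrow0$ give $g_a\ge a^2$.

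For $a\ge1$, all posteriors are log-concave, and a log-concave law satisfies $\mu_3^2\le4v^3$ (Bubeck and Eldan, 2015, Lemma 2). Let $F(v)=((v-a)^+)^2/v$, which has a Lipschitz derivative. The process $F(v_t)+\int_0^tv_s^2\,ds$ has drift at most $a^2$ where $v\le a$. Where $v>a$, its drift is
$$v^2-v^2\Big(1-\frac{a^2}{v^2}\Big)+\frac{a^2\mu_3^2}{v^3}\le5a^2.$$
Since $F\ge0=F(v_0)$, optional stopping after localization gives $g_a\le5a^2$.

The law $G_{z,0}$ is Gamma with rate $r=z/\sigma_\xi^2$. By Brownian scaling, $w(G_{z,0})>0$ if and only if $\omega_0^2g_{a_\xi}>\sigma_\xi^2r^4$, that is, $z<z_\xi$. For $z>z_\xi$, the bound $g_a\ge a^2$ gives $\operatorname{Var}(G_{z,0})=a_\xi/r^2<\sigma_\xi/\omega_0$. This inequality persists in a neighborhood of $(z,0)$.

It remains to show that $w(G_{z',t})=0$ for $z'$ near $z$ and small $t>0$. We use Corollary 5.2 of Ekström et al. (2022), in the following form: if $\int e^{cu^2}\,dG<\infty$ for some $c>0$, and $G'(du)\propto e^{yu-su^2/2}G(du)$ with $s\ge0$ has the same mean as $G$, then $w(G')\le w(G)$.

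For $t'\in[0,t)$, choose $z''(t')$ such that $G_{z''(t'),t'}$ has the mean of $G_{z',t}$. The mean is continuous in both parameters and strictly decreasing in the first. Hence $z''(t')\to z''(0)$ as $t'\downarrow0$, and $z''(0)>z_\xi$ if $(z',t)$ is close to $(z,0)$. By the cited result and Lemma 4.3,
$$w(G_{z',t})\le\lim_{t'\downarrow0}w(G_{z''(t'),t'})=w(G_{z''(0),0})=0.\qquad∎$$

## Appendix E. Proof of Theorem 4.1

If the claim fails, then $n\operatorname{dist}(x,\Lambda_0)/\sqrt M\to z$ along a subsequence, where either $z=0$, or $\xi(x)=\xi$ is constant and $0<z<z_\xi$. In both cases, there is an estimation plan $(T,\hat\theta)$ with $T=O(M^{3/2})$ whose saving under the current posterior satisfies
$$s:=C_2V_0-\mathbf E\big[T+C_2(\hat\theta-\Theta)^2\mid\mathrm H_0\big]\ge c\max\{M,C_2V_0\}. \tag{E.1}$$

For $z>0$, this follows from Lemmas 4.1, 4.3 and 4.4. For $z=0$, take $\lceil M\sigma(m_0)\rceil$ samples and report their mean. Since $\sigma$ is Lipschitz, the posterior expectation of $\sigma^2(\Theta)$ is $O(\sigma^2(m_0)+V_0)$. The plan thus costs $O(M\sigma(m_0)+MV_0)$, which is $o(C_2V_0)$ by Lemma 4.2.

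Now consider the following alternative to stopping. Run a $k$-test with $k=\lceil M^{1/3}\rceil$. If it selects $\mathrm H_0$, carry out the plan on further samples, and otherwise report $m_0$. *Accept $\mathrm H_0$ in either case.* This respects the horizon and costs at most
$$k+q_1\big(C_1+O(M^{3/2})e^{-kK^\star}\big)+q_0\big(C_2V_0-s+C_2V_0e^{-kK^\star}\big)=D_0+k+o(1)-(1-o(1))q_0s.$$
By (E.1), $q_0s\ge c\sqrt M$, so the cost is eventually below $D_0$. This contradicts the optimality of accepting $\mathrm H_0$ immediately. ∎

## Appendix F. Proof of Theorem 4.2

Let $\xi=\xi(y)$ and $z=t\,d(y)$. Lemma 4.1 applies with limit $G_{z,0}$. By (2.2) and (3.2),
$$q_1=e^{-(t\Delta(y)+o(1))\sqrt M},\qquad \liminf C_0/M\ge2\omega_0\sup_{\Lambda_0}\sigma. \tag{F.1}$$

**Part (a).** Consider following a $k$-test with $k=\lceil\omega_0\sigma_\xi M\rceil$. On accepting $\mathrm H_0$, report the best affine estimate under $\mathrm H_0$ from the new sample mean. On accepting $\mathrm H_1$, report $\xi_1$.

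The detection cost is $o(1)$ by (3.2). The estimation cost under $\mathrm H_1$ is $o(1)$ by (F.1) and the counterpart of Lemma 4.1 for $\Lambda_1$. The affine estimate has MSE $(1/V_0+k/(\sigma_\xi^2+o(1)))^{-1}$. With $v=\operatorname{Var}(G_{z,0})$, the total cost divided by $M$ is asymptotically at most
$$\omega_0\sigma_\xi+\frac{\omega_0^2}{1/v+\omega_0/\sigma_\xi}<2\omega_0\sigma_\xi.$$
On the other hand, $D_1\ge q_0C_0\ge(2\omega_0\sigma_\xi-o(1))M$.

**Part (b).** The argument is a discrete form of the non-degeneracy estimate for obstacle problems (Caffarelli, 1998).

*Step 1: Conditioning.* Fix a small $h>0$ and let $J=\{\mathrm H_0,\ |\Theta-\xi|\le h\}$. Primes denote conditioning on $J$ and the current state, and $k$ counts further samples. Write $m'_k,V'_k$ for the resulting posterior mean and variance, and $Z_k$ for the value of $Z$.

By Lemma 4.1 and (F.1), $J$ has posterior probability $1-O(e^{-c\sqrt M})$. Since $C_1q_1\to0$, we also have $D_0\le C_2V_0'+o(1)$, where $C_2V_0'=O(M)$. It thus suffices to find $\varepsilon>0$ such that every stopping time $T\ge1$ satisfies
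$$\mathbf E'\big[T+\min\{C_0,C_2V_T'\}\big]\ge C_2V_0'+\varepsilon. \tag{F.2}$$

*Step 2: Nearby states.* Choose $r\in(0,z/2)$ so small that the conclusion of Lemma 4.4 holds for $G_{z',t'}$ whenever $|z'-z|\le2r$ and $0\le t'\le2r$. Call a state *near* if $k\le rM+1$ and $|Z_k-Z_0|\le2r\sqrt M$. For some $\varepsilon>0$, the following hold uniformly over near states:

1. $|m_k'-\xi|=O(M^{-1/2})$ and $C_2V_k'<C_0$.
2. One more sample reduces $C_2V_k'$ by at most $1-2\varepsilon$ in expectation.
3. The minimal remaining cost in the problem on the left of (F.2) is at least $C_2V_k'-o(M)$.

It is enough to verify these along subsequences of states for which Lemma 4.1 gives a limit $G_{z',t'}$. Statement 1 follows from Lemmas 4.1 and 4.4 and (F.1).

For statement 2, let $L_\theta(u)$ be the one-sample likelihood ratio of $\theta$ against $\xi$. The expected reduction of $V_k'$ equals
$$\mathbf E^\xi\left[\frac{\operatorname{Cov}(\Theta,L_\Theta(X))^2}{\bar L(X)}\right],$$
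where the covariance and the average $\bar L$ of $L_\Theta$ are taken over the current posterior. For small $h$, both $|\partial_\theta L_\theta|$ and $1/L_\theta$ are bounded on $J$ by a function $H$ with $\mathbf E^\xi[H^3]<\infty$. In particular, $|\operatorname{Cov}(\Theta,L_\Theta)|\le V_k'H$. For fixed $u$, Lemma 4.1 gives
$$\bar L(u)\to1,\qquad \operatorname{Cov}(\Theta,L_\Theta(u))/V_k'\to(u-\xi)/\sigma_\xi^2.$$
By dominated convergence, the reduction is $(1+o(1))V_k'^2/\sigma_\xi^2$. Multiplied by $C_2$, it tends to $\omega_0^2\operatorname{Var}(G_{z',t'})^2/\sigma_\xi^2$, which is bounded away from one by Lemma 4.4 and compactness.

For statement 3, let $\sigma_J$ be the maximum of $\sigma$ on $J$. From any state, reporting the mean of $\lceil\sqrt{C_2}\,\sigma_J\rceil$ new samples costs at most $2\sqrt{C_2}\,\sigma_J+1\le C_0+o(M)$. The option of paying $C_0$ thus lowers the minimal cost by $o(M)$ only. Without this option, the minimal cost is $C_2V_k'-W$, and $W=o(M)$ by Lemmas 4.3 and 4.4.

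*Step 3: Comparison.* Let $T^\ast$ be the first $k$ with $k\ge rM$ or $|Z_k-Z_0|\ge r\sqrt M$, and put $T'=T\wedge T^\ast\ge1$. Before $T^\ast$, the drift of $(Z_k-Z_0)^2$ is
$$2\nu(Z_k-Z_0)(m_k'-\xi)+O(1)=O(1).$$
Markov's inequality, applied to $T'$ and to $(Z_{T'}-Z_0)^2$, gives
$$P'(T\ge T^\ast)\le c\,\mathbf E'[T']/M.$$

The state at $T^\ast$ is near unless some sample differs from $\xi$ by more than $r\sqrt M$. This has probability $O(Me^{-c\sqrt M})$. Since $V_k'\le h^2$ always holds, it affects the costs by $o(1)$. Statements 1–3 now yield
$$\begin{aligned}\mathbf E'\big[T+\min\{C_0,C_2V_T'\}\big]&\ge\mathbf E'\big[T'+C_2V_{T'}'\big]-o(M)\,P'(T\ge T^\ast)-o(1)\\&\ge C_2V_0'+(2\varepsilon-o(1))\,\mathbf E'[T']-o(1).\end{aligned}$$
All error terms are uniform in $T$, and $\mathbf E'[T']\ge1$. This proves (F.2), so continuing costs strictly more than accepting $\mathrm H_0$. Part (a) excludes the remaining action. ∎
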